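# A Second-Moment Proof of the Cross-Validated Ridge Rate in Debiased Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheng (2026) shows that ridge-regularized sieve estimators of a regression function and of a Riesz representer, tuned by cross-validation over an explicit candidate set and then refitted, converge at the rate $n^{-\kappa/(3\kappa+1)}$, where $\kappa$ is the unknown approximation exponent. We give a short, self-contained proof of this theorem. Its only probabilistic tools are the variance formula for a sample mean and Markov's inequality. The key observation is that every candidate has either dimension at most $n^{1/3}$ or penalty at least of order $n^{-1/3}$, so all fits are simultaneously close to their population counterparts. The proof does not use the refit stability, sub-exponential error, or sup-norm moment assumptions of the original statement. It also gives the faster rate $n^{-1/3}$ when $\kappa>1$.

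KEYWORDS: Cross-validation, ridge regression, Riesz representer, sieve estimation, refit stability, debiased machine learning.

## 1 Introduction

Debiased machine learning (DML) estimates a linear functional of a regression $\gamma_0$ with the help of a second nuisance, the Riesz representer $\alpha_0$. The usual normal approximation is justified when the two $L^2$ estimation errors vanish and their product is $o_p(n^{-1/2})$ (Chernozhukov et al., 2018, 2022). In practice the nuisance estimators are tuned by cross-validation and then refitted, so rates are needed for the refitted estimators.

Theorem 5.1 of Cheng (2026) supplies such rates for ridge estimators on a growing, ill-conditioned dictionary. The proof given there, the only one we know of, has four stages. Learning rates at fixed tuning are derived from resolvent expansions and the matrix inequality of Rudelson (1999). The oracle inequality of van der Vaart et al. (2006) is adapted by computing Bernstein pairs for the two losses. Its terms are then controlled by sup-norm bounds and fourth-order moment expansions. Finally, an assumed stability condition carries the rate from the cross-validation fits to the refit.

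This paper replaces these stages with one variance calculation and two quadratic identities. On Cheng's candidate set, no candidate can overfit by much: on every fold, and on the full training sample, each fit is within $O_p(n^{-1/3})$ of a nonrandom ridge solution, uniformly over the set. Cross-validation therefore only has to compare the biases of these nonrandom solutions. The refit needs no separate argument, because it is close to the same solution as the fold fits.

Several ingredients are classical. Comparing sample and population ridge solutions through dimension-free bounds on sample moments goes back to De Vito et al. (2005) and Smale and Zhou (2007). The penalized norm used below, and the principle that ridge variance is limited by both the dimension and the inverse penalty, are familiar from Caponnetto and De Vito (2007) and Hsu et al. (2014). Our bias bound is the standard source-condition calculation for Tikhonov regularization (Engl et al., 1996). Summing moment bounds over models, with weights depending on their risks, is in the spirit of Li (1987). Mourtada and Rosasco (2022) avoid Rudelson's inequality at a fixed penalty by a different argument, based on exchangeability. For general learners, the refit is treated under additional conditions (Lecué and Mitchell, 2012; see also García Meixide et al., 2026). Our contribution is to identify the above property of the candidate set and to show that it settles both selection and refitting with second moments alone.

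The argument is specific to this type of candidate set. It proves Cheng's Theorem 5.1, a statement in probability, for both nuisances and every $\kappa>0$. It does not reproduce the intermediate bounds in expectation, or the oracle inequality for arbitrary candidate sets, obtained in that paper.

Section 2 states the assumptions and the procedure. Section 3 studies all candidate fits at once. Section 4 gives the theorem, and Section 5 concludes. Appendix A contains the proofs.

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P_X)$, and $|\cdot|$ for the Euclidean norm. For an index set $I$, $\mathbb E_I$ is the sample average over $I$, and $\mathbb G_I\equiv\mathbb E_I-\mathbb E$. Constants, including those implicit in $\lesssim$ and $\asymp$, do not depend on the sample size, the candidate, or the folds. The sample size is taken sufficiently large throughout.

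## 2 Setup

Fix an outer cross-fitting fold, and let $W_1,\dots,W_n$ be its training sample, with $W=(Y,X)$. Our $n$ is thus the $n_t^o$ of Cheng (2026). Let $\gamma_0(X)=\mathbb E[Y\mid X]$, assumed square integrable, and let $\alpha_0$ be the Riesz representer of $h\mapsto\mathbb E[m(W,h)]$. We treat the two nuisances together by setting

$$
\big(f_0,\ g(W,h)\big)=\big(\gamma_0,\ Yh(X)\big)\qquad\text{or}\qquad \big(f_0,\ g(W,h)\big)=\big(\alpha_0,\ m(W,h)\big).
$$

### 2.1 Dictionary and Assumptions

Let $b_0\equiv1,b_1,b_2,\dots$ be the dictionary. Put $b^{(p)}\equiv(b_1,\dots,b_p)^\intercal$, $\Sigma^{(p)}\equiv\mathbb E[b^{(p)}b^{(p)\intercal}]$ and $\Gamma^{(p)}\equiv\operatorname{span}\{b_0,\dots,b_p\}$. Let $\bar f_p$ be the $L^2$ projection of $f_0$ onto $\Gamma^{(p)}$, and let $\delta_p\equiv\|f_0-\bar f_p\|$.

**Assumption 2.1** (Sampling). *The observations are i.i.d. For a fixed $V\ge2$, the folds $I_1,\dots,I_V$ partition $\{1,\dots,n\}$ into equal parts, independently of the data.*

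**Assumption 2.2** (Second moments). *If $f_0=\gamma_0$, then $\operatorname{Var}(Y\mid X)$ is essentially bounded. If $f_0=\alpha_0$, then $h\mapsto m(w,h)$ is linear for each $w$, and $\mathbb E[\{m(W,h)-m(W,\gamma_0)\}^2]\to0$ as $\|h-\gamma_0\|\to0$.*

**Assumption 2.3** (Dictionary). *There is $B<\infty$ such that, for all $p\geq 1$, $\mathbb E[b^{(p)}]=0$, $\Sigma^{(p)}$ is nonsingular, and $|b^{(p)}(X)|^2\le B$ almost surely.*

**Assumption 2.4** (Source condition). *For some $s\ge1/2$ and vectors $w_p$ with $\sup_p|w_p|<\infty$, we have $\mathbb E[b^{(p)}f_0]=(\Sigma^{(p)})^{s+1}w_p$ for all $p\geq 1$.*

**Assumption 2.5** (Approximation). *For some $\kappa>0$, $\delta_p\lesssim(p\log p)^{-\kappa}$ for all $p\ge2$.*

Each of these is among the hypotheses of Cheng's Theorem 5.1:

| Here | Assumptions in Cheng (2026) |
|---|---|
| 2.1 | 2.2(i)(iii) and 5.1, with the equal folds adopted in Section 5 there |
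| 2.2 | 2.1(iii), 2.4(i), 3.4 |
| 2.3 | 3.1(ii), 3.2(iii), 5.2 |
| 2.4 | 3.3 |
| 2.5 | 3.7, 4.2 |

We use none of the other hypotheses. In particular, we omit Cheng's Assumptions 5.3 (sub-exponential errors), 5.4 (a sup-norm bound on $m$) and 5.5 (refit stability).

By Assumption 2.3, every $h\in\Gamma^{(p)}$ has a unique expansion $h=\mathbb E[h]+b^{(p)\intercal}\beta_h$. Define the coefficient norm and the penalized norm by

$$
\|h\|_{\mathrm c}^2\equiv(\mathbb E[h])^2+|\beta_h|^2,\qquad \|h\|_\lambda^2\equiv\|h\|^2+\lambda|\beta_h|^2 .
$$

Neither depends on which sieve space containing $h$ is used. Since $(\mathbb E[h])^2\le\|h\|^2$,

$$
\lambda\|h\|_{\mathrm c}^2\le\|h\|_\lambda^2\qquad\text{for }0<\lambda\le1. \tag{1}
$$

Assumptions 2.2 and 2.4 enter only through the following consequences.

**Lemma 2.1** (Source and moment bounds). *Under Assumptions 2.2–2.5:*

*(i) There is $H<\infty$ such that $\beta_{\bar f_p}^\intercal\beta_h\le H\|h\|$ for all $p$ and all $h\in\Gamma^{(p)}$. Moreover, $\sup_p\|\bar f_p\|_{\mathrm c}<\infty$.*

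*(ii) For all $h\in L^2(P_X)$, $\mathbb E[g(W,h)]=\langle f_0,h\rangle$ and $\mathbb E[g(W,h)^2]\lesssim\|h\|^2$.*

### 2.2 Estimators and Tuning

Let $L(W,h)\equiv h(X)^2-2g(W,h)$. For $\alpha_0$ this is the Riesz loss of Chernozhukov et al. (2024). For $\gamma_0$ it is the squared error minus $Y^2$. For an index set $I$ and a tuning pair $t=(p,\lambda)$, the ridge fit is

$$
\hat f_{I,t}\equiv\operatorname*{arg\,min}_{h\in\Gamma^{(p)}}\ \big\{\mathbb E_I[L(W,h)]+\lambda|\beta_h|^2\big\}. \tag{2}
$$

To see that this is Cheng's estimator, write $h=a+\tilde b^\intercal\beta$ with $\tilde b\equiv b^{(p)}-\mathbb E_I[b^{(p)}]$. With $g$ applied coordinatewise, the objective becomes

$$
a^2-2a\,\mathbb E_I[g(W,1)]+\beta^\intercal\mathbb E_I[\tilde b\tilde b^\intercal]\beta+\lambda|\beta|^2-2\beta^\intercal\mathbb E_I[g(W,\tilde b)].
$$

Its unique minimizer is given by equations (15)–(16) of that paper.

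Cheng's candidate set is

$$
\mathbf T\equiv\Big\{\big(p,\ 2^{-\ell}(p\log p/n)^{1/3}\big):\ p=2,\dots,N,\quad \ell=0,\dots,M\Big\},
$$

where $N$ is the largest integer with $N\log N<n/\log n$, and $M\equiv\lfloor\log_2(16\,n^{1/9}\{\log(en)\}^{1/3})\rfloor$. Writing $I_{-v}$ for the complement of $I_v$, cross-validation selects any

$$
\hat t\in\operatorname*{arg\,min}_{t\in\mathbf T}\mathrm{CV}(t),\qquad \mathrm{CV}(t)\equiv\frac1V\sum_{v=1}^V\mathbb E_{I_v}\big[L(W,\hat f_{I_{-v},t})\big].
$$

The final estimator is the refit $\hat f\equiv\hat f_{\{1,\dots,n\},\hat t}$.

## 3 Ridge Fits over the Candidate Set

Assumptions 2.1–2.5 are maintained from here on. By the definitions of $N$ and $M$, every $(p,\lambda)\in\mathbf T$ satisfies

$$
\frac{n^{-4/9}}{16}\left(\frac{p\log p}{\log(en)}\right)^{1/3}\le\lambda\le1 .
$$

Inserting $p\ge2$ and $p>n^{1/3}$, respectively, gives the two properties on which the proof rests:

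$$
\sqrt n\min_{(p,\lambda)\in\mathbf T}\lambda\to\infty,\qquad\qquad \lambda\gtrsim n^{-1/3}\ \text{ whenever }\ p>n^{1/3}. \tag{3}
$$

### 3.1 Population Ridge Solutions

For $t=(p,\lambda)\in\mathbf T$, define the nonrandom objects

$$
Q_t(h)\equiv\|h-f_0\|^2+\lambda|\beta_h|^2,\qquad f_t\equiv\operatorname*{arg\,min}_{h\in\Gamma^{(p)}}Q_t(h),\qquad d_t\equiv\|f_t-f_0\|.
$$

We call $d_t$ the bias of candidate $t$.

**Lemma 3.1** (Bias). *For every $t=(p,\lambda)\in\mathbf T$,*

$$
\delta_p\le d_t\le\delta_p+H\lambda,\qquad \|f_t-\bar f_p\|_{\mathrm c}^2\le Hd_t,\qquad \|f_t\|_{\mathrm c}\lesssim1 .
$$

### 3.2 Sampling Error

Let $\mathcal I$ consist of the sets $I_v$, the sets $I_{-v}$, and $\{1,\dots,n\}$. For $I\in\mathcal I$ and $h\in\Gamma^{(N)}$, put $Z_I(h)\equiv\mathbb G_I[L(W,h)]$, where the expectation treats $h$ as fixed. By Lemma 2.1(ii),

$$
\mathbb E_I[L(W,h)]=\|h-f_0\|^2-\|f_0\|^2+Z_I(h). \tag{4}
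$$

The three bounds in the next lemma are one inequality applied to three families of functions. They hold simultaneously in $h$ and $h'$, so they can be evaluated at estimated functions.

**Lemma 3.2** (Increments of the empirical loss). *There is a random variable $K=O_p(1)$ such that the following hold for all $I\in\mathcal I$ and all $t=(p,\lambda)\in\mathbf T$.*

*(i) For all $h,h'\in\Gamma^{(N)}$,*
$$|Z_I(h)-Z_I(h')|\le Kn^{-1/2}\,(1+\|h+h'\|_{\mathrm c})\,\|h-h'\|_{\mathrm c}.$$

*(ii) For all $h,h'\in\Gamma^{(p)}$,*
$$|Z_I(h)-Z_I(h')|\le Kn^{-1/3}\,(1+\|h+h'\|_{\mathrm c})\,\|h-h'\|_\lambda.$$

*(iii) The difference $|Z_I(f_t)-Z_I(\bar f_N)|$ is at most $Kn^{-1/2}$ if $\kappa\le1$, and at most $Kn^{-1/2}d_t^{1/2}$ if $\kappa>1$.*

Part (i) keeps the fitted coefficients bounded. Part (ii) then gives a common rate for all fits.

**Lemma 3.3** (Uniform closeness to the population solutions). *With maxima taken over $t\in\mathbf T$ and $I,J\in\mathcal I$,*

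$$
\max\|\hat f_{I,t}-f_t\|=O_p(n^{-1/3}),\qquad \max|Z_J(\hat f_{I,t})-Z_J(f_t)|=O_p(n^{-2/3}).
$$

## 4 Guarantees for Cross-Validated Tuning

The preceding lemmas show that $\mathrm{CV}(t)$ is comparable to $d_t^2$, apart from a term common to all candidates and a uniformly small error. Minimizing it therefore nearly minimizes the bias, which yields Theorem 5.1 of Cheng (2026).

**Theorem 4.1** (Rate of the refitted estimator). *Let $f_0\in\{\gamma_0,\alpha_0\}$ satisfy Assumptions 2.1–2.5 with exponent $\kappa>0$. Put $\rho_n\equiv n^{-1/4}$ if $\kappa\le1$ and $\rho_n\equiv n^{-1/3}$ if $\kappa>1$. Then*

$$
\|\hat f-f_0\|\le\sqrt3\,\min_{t\in\mathbf T}d_t+O_p(\rho_n), \tag{5}
$$

*and consequently*

$$
\|\hat f-f_0\|=O_p\big(n^{-\kappa/(3\kappa+1)}\big). \tag{6}
$$

The rate (6) follows from a candidate with $\ell=0$. Using the other end of the penalty grid gives more.

**Corollary 4.1** (A faster rate). *If, in addition, $\kappa>1$, then $\|\hat f-f_0\|=O_p(n^{-1/3})$.*

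**Remark 4.1** (The product rate). Let $\kappa_\gamma$ and $\kappa_\alpha$ be the exponents of the two nuisances. By (6), the product-rate condition holds above Cheng's frontier, that is, when
$$\frac{\kappa_\gamma}{3\kappa_\gamma+1}+\frac{\kappa_\alpha}{3\kappa_\alpha+1}>\frac12 .$$
With Corollary 4.1, it holds whenever one exponent exceeds $1$ and the other exceeds $1/3$. This region contains every pair above the frontier, and also pairs below it, such as $(2,1/2)$. Remark 4.2 of Cheng (2026) notes that the frontier need not be sharp.

## 5 Conclusion

Each of Cheng's candidates has either a small dimension or a sufficiently large penalty. Second moments then control all fits at once, and cross-validation reduces to a comparison of nonrandom biases. This proves the rate for the refitted estimator without exponential tail conditions or a stability assumption.

## Appendix A Proof of the Main Result

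We condition on the folds, which are independent of the data.

**Proof of Lemma 2.1** (i) Write $\Sigma=\Sigma^{(p)}$. The normal equations and Assumption 2.4 give $\beta_{\bar f_p}=\Sigma^sw_p$. The eigenvalues of $\Sigma$ are at most $B$, and $|\Sigma^{1/2}\beta_h|^2=\operatorname{Var}(h(X))\le\|h\|^2$. Hence

$$
\beta_{\bar f_p}^\intercal\beta_h=(\Sigma^{s-1/2}w_p)^\intercal\,\Sigma^{1/2}\beta_h\le H\|h\|,\qquad H\equiv B^{s-1/2}\sup_p|w_p|.
$$

Taking $h=\bar f_p$ gives $\|\bar f_p\|_{\mathrm c}^2\le\|f_0\|^2+H\|f_0\|$.

(ii) The identity for the mean follows from the definitions of $\gamma_0$ and $\alpha_0$. For $\alpha_0$, the map $h\mapsto m(W,h)$ is linear and mean-square continuous at one point, hence bounded. For $\gamma_0$, we have $|\bar f_p(X)|\le\sqrt{1+B}\,\|\bar f_p\|_{\mathrm c}\lesssim1$ almost surely, so the $L^2$ limit $\gamma_0$ of the $\bar f_p$ is essentially bounded. Therefore $\mathbb E[Y^2\mid X]$ is essentially bounded, and $\mathbb E[Y^2h(X)^2]\lesssim\|h\|^2$. ■

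**Proof of Lemma 3.1** Let $u\equiv\bar f_p-f_t$. The first-order condition for $f_t$ is

$$
\langle u,h\rangle=\lambda\,\beta_{f_t}^\intercal\beta_h\qquad\text{for all }h\in\Gamma^{(p)}.
$$

Taking $h=1$ gives $\mathbb E[u]=0$, so $\|u\|_{\mathrm c}=|\beta_u|$. Taking $h=u$ and using Lemma 2.1(i) gives

$$
\|u\|^2+\lambda\|u\|_{\mathrm c}^2=\lambda\,\beta_{\bar f_p}^\intercal\beta_u\le\lambda H\|u\| .
$$

Thus $\|u\|\le H\lambda$ and $\|u\|_{\mathrm c}^2\le H\|u\|\le H^2$. The claims follow from $d_t^2=\delta_p^2+\|u\|^2$ and $\sup_p\|\bar f_p\|_{\mathrm c}<\infty$. ■

**Proof of Lemma 3.2** For a finite nonrandom family $(\phi_i)$ in $\Gamma^{(N)}$, define $\xi\ge0$ by

$$
\xi^2\equiv\sum_{I\in\mathcal I}\sum_i\Big\{4\big(\mathbb G_I[g(W,\phi_i)]\big)^2+\sum_{j=0}^N\big(\mathbb G_I[b_j\phi_i]\big)^2\Big\}.
$$

There are at most $2V+1$ sets $I$, each of size at least $n/V$. The variance formula for a sample mean, Lemma 2.1(ii), and $\sum_{j=0}^Nb_j^2\le1+B$ give

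$$
\mathbb E[\xi^2]\lesssim\frac1n\sum_i\|\phi_i\|^2. \tag{A.1}
$$

If $h-h'=\sum_ia_i\phi_i$ and $h+h'=\sum_{j=0}^Nc_jb_j$, then

$$
Z_I(h)-Z_I(h')=\sum_{i,j}a_ic_j\,\mathbb G_I[b_j\phi_i]-2\sum_ia_i\,\mathbb G_I[g(W,\phi_i)].
$$

By the Cauchy–Schwarz inequality,

$$
|Z_I(h)-Z_I(h')|\le\xi\,(1+\|h+h'\|_{\mathrm c})\,|a|. \tag{A.2}
$$

We now choose three families, with associated variables $\xi_1,\xi_2,\xi_3$. The order of each variable follows from (A.1) and Markov's inequality.

(i) Take $b_0,\dots,b_N$. The squared norms sum to at most $1+B$, so $\xi_1=O_p(n^{-1/2})$. In (A.2), $|a|=\|h-h'\|_{\mathrm c}$.

(ii) Take an orthonormal basis of $\Gamma^{(\lfloor n^{1/3}\rfloor)}$, so that $\xi_2=O_p(n^{-1/3})$. If $p\le n^{1/3}$, apply (A.2) to this family, with $|a|=\|h-h'\|\le\|h-h'\|_\lambda$. If $p>n^{1/3}$, then (1) and (3) give $\|h-h'\|_{\mathrm c}\lesssim n^{1/6}\|h-h'\|_\lambda$, and the claim follows from (i).

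(iii) The coefficient norms of $f_t$, $\bar f_p$ and $\bar f_N$ are uniformly bounded. For $\kappa\le1$, the claim therefore follows from (i), and we set $\xi_3=0$. For $\kappa>1$, take

$$
\phi_p\equiv\delta_p^{-1/2}(\bar f_p-\bar f_N),\qquad p=2,\dots,N,
$$

with $\phi_p\equiv0$ if $\delta_p=0$. Since $\|\bar f_p-\bar f_N\|^2=\delta_p^2-\delta_N^2$, the squared norms sum to at most $\sum_{p\ge2}\delta_p<\infty$. Hence $\xi_3=O_p(n^{-1/2})$. Apply (A.2) to $f_t-\bar f_p$ with the first family, and to $\bar f_p-\bar f_N=\delta_p^{1/2}\phi_p$ with this one. By Lemma 3.1,

$$
|Z_I(f_t)-Z_I(\bar f_N)|\lesssim\xi_1\|f_t-\bar f_p\|_{\mathrm c}+\xi_3\,\delta_p^{1/2}\lesssim(\xi_1+\xi_3)\,d_t^{1/2}.
$$

All three parts thus hold with $K$ equal to a constant multiple of $n^{1/2}\xi_1+n^{1/3}\xi_2+n^{1/2}\xi_3$. ■

**Proof of Lemma 3.3** Let $u\equiv\hat f_{I,t}-f_t$. By (2) and (4), $\hat f_{I,t}$ minimizes $Q_t+Z_I$ over $\Gamma^{(p)}$, while $f_t$ minimizes the quadratic $Q_t$. Therefore

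$$
\|u\|_\lambda^2=Q_t(\hat f_{I,t})-Q_t(f_t)\le Z_I(f_t)-Z_I(\hat f_{I,t}). \tag{A.3}
$$

Combining this with (1), Lemma 3.2(i), and $\|f_t\|_{\mathrm c}\lesssim1$ gives, for a constant $C$,

$$
\lambda\|u\|_{\mathrm c}^2\le CKn^{-1/2}(1+\|u\|_{\mathrm c})\|u\|_{\mathrm c}.
$$

By (3), the event $\{2CKn^{-1/2}\le\min_{\mathbf T}\lambda\}$ has probability tending to one. On this event, $\|u\|_{\mathrm c}\le(1+\|u\|_{\mathrm c})/2$, so $\|u\|_{\mathrm c}\le1$ for every $I$ and $t$. Lemma 3.2(ii) then gives, for all $I$, $J$ and $t$,

$$
|Z_J(\hat f_{I,t})-Z_J(f_t)|\lesssim Kn^{-1/3}\|u\|_\lambda. \tag{A.4}
$$

Taking $J=I$ and using (A.3) yields $\|u\|\le\|u\|_\lambda\lesssim Kn^{-1/3}$, which is the first claim. Substituting this bound into (A.4) gives the second. ■

**Proof of Theorem 4.1** All $O_p$ terms below are uniform in $t$ and $v$. Let

$$A\equiv\frac1V\sum_{v=1}^VZ_{I_v}(\bar f_N)-\|f_0\|^2,$$

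which does not depend on $t$. By (4), $\mathrm{CV}(t)-A-d_t^2$ is the average over $v$ of

$$
\big\{\|\hat f_{I_{-v},t}-f_0\|^2-d_t^2\big\}+\big\{Z_{I_v}(\hat f_{I_{-v},t})-Z_{I_v}(f_t)\big\}+\big\{Z_{I_v}(f_t)-Z_{I_v}(\bar f_N)\big\}.
$$

We bound the three terms in absolute value.

- With $u\equiv\hat f_{I_{-v},t}-f_t$, the first is at most $2d_t\|u\|+\|u\|^2\le d_t^2/4+5\|u\|^2$. By Lemma 3.3, this is $d_t^2/4+O_p(n^{-2/3})$.
- The second is $O_p(n^{-2/3})$, also by Lemma 3.3.
- By Lemma 3.2(iii), the third is $O_p(n^{-1/2})$ if $\kappa\le1$. If $\kappa>1$, Young's inequality bounds it by $Kn^{-1/2}d_t^{1/2}\le d_t^2/4+K^{4/3}n^{-2/3}$.

Hence there is a single random variable $R=O_p(\rho_n^2)$ such that

$$
\tfrac12d_t^2-R\le\mathrm{CV}(t)-A\le\tfrac32d_t^2+R\qquad\text{for all }t\in\mathbf T .
$$

Since $\hat t$ minimizes $\mathrm{CV}$, we obtain $d_{\hat t}^2\le3\min_td_t^2+4R$. Lemma 3.3 with $I=\{1,\dots,n\}$ gives $\|\hat f-f_0\|\le d_{\hat t}+O_p(n^{-1/3})$, which proves (5).

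For (6), let $p$ be the least integer with $p\log p\ge n^{1/(3\kappa+1)}$. Then $p\log p\asymp n^{1/(3\kappa+1)}=o(n/\log n)$, so $t=(p,(p\log p/n)^{1/3})$ belongs to $\mathbf T$. By Lemma 3.1,

$$
d_t\lesssim(p\log p)^{-\kappa}+(p\log p/n)^{1/3}\asymp n^{-\kappa/(3\kappa+1)} .
$$

Finally, $\rho_n\le n^{-\kappa/(3\kappa+1)}$, because $\kappa/(3\kappa+1)$ is at most $1/4$ when $\kappa\le1$ and is always below $1/3$. ■

**Proof of Corollary 4.1** Take $p=\lceil n^{1/3}\rceil$ and $\ell=M$. Since $2^M\ge8n^{1/9}\{\log(en)\}^{1/3}$, this candidate has $\lambda\lesssim n^{-1/3}$. Since $\kappa>1$, it also has $\delta_p\lesssim n^{-1/3}$. The result follows from Lemma 3.1 and (5). ■
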